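\documentclass[11pt,a4paper]{article}
\usepackage{microtype,geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools,bm}
\usepackage{enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\Quad}{\mathfrak{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Karcher}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bfseries Monotone means of structured matrices are linear up to pivots and isolated rays: rigidity of Toeplitz and band structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

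\begin{document}
\maketitle

\begin{abstract}
We study the means that preserve a linear matrix structure exactly. A mean is only required to return $X$ when all its inputs equal $X$ and to be monotone. Continuity, homogeneity and invariance are not assumed. For an arbitrary proper cone in finite dimension, we prove that every mean, in any number of variables, is linear modulo the span of one explicit face, and that no smaller face has this property. The face is generated by the isolated extreme rays and by the pivots, which are the extreme rays where a step of Gaussian elimination stays inside the structure.
It follows that the only means of Hermitian positive definite (HPD) Toeplitz matrices of order at least three are the weighted arithmetic means. The same holds for multilevel block Toeplitz matrices of order at least three with at least two block rows. A connected sparsity pattern admits a nonlinear mean exactly when its graph has a simplicial vertex. For HPD generalized locally Toeplitz (GLT) sequences of fixed positive bandwidth, every band-preserving, permutation-invariant mean has the arithmetic mean of the symbols as its GLT symbol, in contrast with the Karcher mean.
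\end{abstract}

\section{Introduction}\label{sec:intro}
The Karcher mean $\Karcher$ of Hermitian positive definite (HPD) matrices destroys both the Toeplitz structure and the band structure. Ferri, Loi, Serra-Capizzano and Tento \cite{FLST} recently proved that structure is recovered in the limit of large size. If the inputs are HPD generalized locally Toeplitz (GLT) sequences whose symbols $\kappa_i$ are positive definite almost everywhere, then
\begin{equation}\label{eq:source}
\{\Karcher(A^{(1)}_{\bm n},\ldots,A^{(k)}_{\bm n})\}_{\bm n}\sim_{\mathrm{GLT}}\Karcher(\kappa_1,\ldots,\kappa_k).
\end{equation}
This raises the question of whether the passage to the limit can be avoided by choosing another mean. Which means keep a given structure at every size?

We answer this question under the two weakest requirements usually placed on a matrix mean. It must satisfy $M(X,\ldots,X)=X$, and it must be monotone in the L\"owner order. For instance, if such a map takes $k$-tuples of HPD Toeplitz matrices of order $n\ge3$ to Toeplitz matrices, we prove that
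\[
M(A_1,\ldots,A_k)=\lambda_1A_1+\cdots+\lambda_kA_k
\]
with constant nonnegative weights. If it takes tridiagonal matrices to tridiagonal matrices, the same formula holds outside the first two and the last two rows. That exception is needed, since
\begin{equation}\label{eq:corner}
M(A_1,A_2)=\frac{A_1+A_2}{2}-\frac{(A_1-A_2)e_1e_1^*(A_1-A_2)}{2\,e_1^*(A_1+A_2)e_1}
\end{equation}
is monotone and preserves tridiagonal matrices. Thus a monotone mean can have the symbol in \eqref{eq:source} for all Toeplitz inputs, or for all tridiagonal inputs, only by leaving the structure.

\paragraph{Novelty of the results.}
Both examples follow from Theorem~\ref{thm:main}, which holds for every proper cone $K$ in finite dimension, and hence for every linear space of Hermitian matrices containing the identity. Let $F$ be the smallest face of $K$ containing its isolated extreme vectors and its pivots (Definition~\ref{def:pivot}). Then for every mean $M$ there is a linear mean $\Lambda$ such that
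\[
M(a_1,\ldots,a_k)-\Lambda(a_1,\ldots,a_k)\in\spn F
\]
for all inputs in the interior of $K$, and $F$ is the smallest face for which this is true. In particular, a nonlinear mean exists if and only if $K$ has a pivot or an isolated extreme ray. To our knowledge the statement is new already for Toeplitz matrices of order three.

\paragraph{Technical content.}
There are two difficulties. A mean may be discontinuous, and no general differentiability theorem applies on the diagonal $a_1=\cdots=a_k$, which is a null set. Moreover, monotonicity is only an inequality, while the conclusion is an identity for inputs that are arbitrarily far apart. We average along the diagonal and use an overdetermined system of differential inequalities to show that, in suitable directions, the nonlinear part vanishes to infinite order. A unique continuation argument makes it vanish near the diagonal. The identity is then carried to distant inputs by squeezing the mean between two known values, a device that is used in \cite{FLST} to remove spectral bounds.

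\paragraph{Matrix means and structure.}
Monotonicity belongs to the axioms of Kubo and Ando \cite{KA} and of Ando, Li and Mathias \cite{ALM}. For the Karcher mean it was proved by Lawson and Lim \cite{LL}, who also treat symmetric cones. Bini, Iannazzo, Jeuris and Vandebril \cite{BIJV} posed the problem of a geometric mean for Toeplitz and band matrices. They proposed a constrained least-squares mean, for which monotonicity is lost. Other structure-preserving constructions use the K\"ahler metric of Toeplitz matrices \cite{ABY}, Thompson geodesics \cite{MDGS}, or Cholesky factors \cite{Kou}. For semi-infinite Toeplitz matrices with positive continuous symbols, the classical geometric means are Toeplitz up to a compact correction \cite{BIM}. Our results show that, for finite Toeplitz matrices of order at least three, no nonlinear construction can be monotone.

\paragraph{Order rigidity and related results.}
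Order isomorphisms of many cones are known to be affine \cite{Zee,Rot66}. Order anti-isomorphisms that are homogeneous of degree $-1$ exist only on the cones of Jordan algebras \cite{Wal,RT}. These theorems concern bijections that respect the order in both directions, whereas a mean respects it in one direction only. The cones with a pivot are those given by one step of Vinberg's construction \cite{Vin}. The algebraic Lemmas~\ref{lem:quadratic} and~\ref{lem:cubic} parallel classical facts on tube domains \cite{KMO,Rot71}; we claim no novelty for them and include direct proofs. The use of the Nullstellensatz in Lemma~\ref{lem:finite} follows Smith \cite{Smi}, and the comparison of scales in Lemma~\ref{lem:campanato} follows Campanato \cite{Cam}.

\paragraph{The argument and its scope.}
Theorem~\ref{thm:local} gives linearity near the diagonal, Theorem~\ref{thm:indec} makes it global, and Theorem~\ref{thm:main} adds decomposable cones and the minimality of $F$. We locate the nonlinear part of a mean, but we do not describe it inside $\spn F$. When $F=K$, as for unstructured matrices, the theorem therefore places no restriction on the mean.

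\paragraph{Organization of the work.}
Section~\ref{sec:prelim} collects the notation, the properties C1--C4 of cones, the axioms M1--M2, and the properties P1--P3 of pivots. The local theorem is proved in Section~\ref{sec:local} and the global one in Section~\ref{sec:global}. Section~\ref{sec:matrices} treats Toeplitz matrices, sparsity patterns and GLT sequences. Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $V$ be a real Euclidean space of finite dimension $\nu$, and let $\Ball_r$ be its open ball of radius $r$ about $0$. A cone $K\subset V$ is \emph{proper} if it is closed and convex, contains no line, and has nonempty interior $K^\circ$. We write $x\preceq y$ if $y-x\in K$, and $[x,y]=\{z:x\preceq z\preceq y\}$. The dual cone is $K^*$, and $\Aut(K)$ is the group of linear maps of $K$ onto itself. A pair $(v,\varphi)\in K\times K^*$ is \emph{complementary} if $\varphi(v)=0$.

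A \emph{face} is a convex subcone $F$ with $[0,f]\subset F$ for all $f\in F$. A nonzero $v\in K$ is \emph{extreme} if its ray is a face, so that $[0,v]$ is a segment. It is \emph{isolated} if all extreme vectors near $v$ are multiples of $v$. The cone is \emph{indecomposable} if it is not a direct sum of two nonzero cones. A \emph{half-line factor} is a direct summand of dimension one.

Tuples of vectors carry the componentwise order and the maximum norm. For $v\in V$ we put $\bm v=(v,\ldots,v)$, and $v^{(i)}$ is the tuple with $v$ in position $i$ and zero elsewhere. The letter $c$ denotes constants that may change from line to line.

\subsection{Convex cones}
We use the following standard facts.
\begin{enumerate}[label=\textbf{C\arabic*.},ref=C\arabic*,leftmargin=*]
\item\label{c:faces} \textbf{Faces.} Every element of $K$ is a finite sum of extreme vectors. A face $F$ is closed, its extreme vectors are extreme in $K$, and $K\cap\spn F=F$. If $-y\preceq x\preceq y$, then $|x|\le c|y|$.
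\item\label{c:sum} \textbf{Direct sums.} The cone $K$ is a direct sum of indecomposable cones, and in any direct sum each extreme vector lies in one summand. Hence $K$ is indecomposable if some connected set of extreme vectors spans $V$. If $K$ is indecomposable, a linear map having all extreme vectors as eigenvectors is a multiple of the identity, since its eigenspaces decompose $K$.
\item\label{c:lie} \textbf{Automorphisms} \cite{SV}. The Lie algebra $\g$ of $\Aut(K)$ consists of the linear maps $A$ with $\varphi(Av)=0$ for all complementary pairs $(v,\varphi)$.
\item\label{c:char} \textbf{Characteristic function} \cite[Section I.3]{FK}. The function $\chi(x)=\log\int_{K^*}e^{-\xi(x)}\dd\xi$ is smooth on $K^\circ$, has positive definite Hessian, and satisfies $\chi(Tx)=\chi(x)-\log|\det T|$ for $T\in\Aut(K)$. Thus $D\chi(x)[Ax]=-\tr A$ for $A\in\g$.
\end{enumerate}

\subsection{Means, pivots and the exceptional face}
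\begin{definition}[Mean]
Let $U\subset V$ be open and convex. A \emph{mean on $U$} is a map $M:U^k\to V$ such that
\begin{enumerate}[label=\textup{(M\arabic*)},ref=M\arabic*,leftmargin=*]
\item\label{m:id} $M(x,\ldots,x)=x$ for all $x\in U$;
\item\label{m:mono} $M(a)\preceq M(b)$ whenever $a,b\in U^k$ and $a\preceq b$.
\end{enumerate}
A \emph{mean of $K$} is a mean on $K^\circ$. A \emph{weighted arithmetic mean} is a map $\Lambda(a)=\sum_i\lambda_ia_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.
\end{definition}
A mean of $K$ takes its values in $K^\circ$, because its inputs have a common lower bound in $K^\circ$.

\begin{definition}[Pivot]\label{def:pivot}
An extreme vector $v$ is a \emph{pivot} if there are a decomposition $V=\R v\oplus Z\oplus V'$, a proper cone $K'$ in $V'$, and a symmetric bilinear map $B:Z\times Z\to V'$ with $B(z,z)\in K'$ for all $z$, such that
\begin{equation}\label{eq:pivot}
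K=\overline{\{(t,z,x'):\ t>0,\ x'-B(z,z)/t\in K'\}}.
\end{equation}
Here $(t,z,x')$ stands for $tv+z+x'$, and $Z$ and $V'$ may be zero.
\end{definition}
The model is the Schur complement test for $\left[\begin{smallmatrix}t&z^*\\ z&X'\end{smallmatrix}\right]\succeq O$, with $v=e_1e_1^*$ and $B(z,z)=zz^*$. To a decomposition as above we attach the coordinate functional $t(\cdot)$ and the symmetric bilinear \emph{pivot form} $\Gamma_v$, given by
\[
\Gamma_v(x,x)=\bigl(t^2,\,tz,\,B(z,z)\bigr),\qquad x=(t,z,x').
\]
For $w=(\omega,\zeta,w')$ we define a linear map $T_w$ by
\begin{equation}\label{eq:T}
\begin{aligned}
T_wx&=x-2\Gamma_v(w,x)+t(x)\Gamma_v(w,w)\\
&=\bigl((1-\omega)^2t,\ (1-\omega)(z-t\zeta),\ x'-2B(\zeta,z)+tB(\zeta,\zeta)\bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:pivot}
Let $v$ be a pivot.
\begin{enumerate}[label=\textup{(P\arabic*)},ref=P\arabic*,leftmargin=*]
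\item\label{p:aut} $T_w\in\Aut(K)$ if $t(w)<1$, and $\Gamma_v(w,\cdot)\in\g$ for every $w$.
\item\label{p:face} $B(z,z)\ne0$ for $z\ne0$. The face $K\cap\{t=0\}$ equals $K'$, and $\Gamma_v(x',\cdot)=0$ for $x'\in V'$.
\item\label{p:orbit} The extreme vectors with $t>0$ are the positive multiples of $(1,z,B(z,z))$, $z\in Z$. All of them are pivots.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t(w)<1$ the map $T_w$ is invertible and leaves both the sign of $t$ and $x'-B(z,z)/t$ unchanged. Differentiating $T_{sw}$ at $s=0$ completes \ref{p:aut}.

If $B(z,z)=0$, then $K$ contains $v+\R z$, so $z=0$. If $(0,z,x')\in K$, then $(t,z,x')\in K$ and hence $tx'-B(z,z)\in K'$ for all $t>0$. This forces $B(z,z)=0$ and $x'\in K'$, which gives \ref{p:face}.

For $t>0$, the automorphism $T_{(0,z/t,0)}$ sends $(t,z,x')\in K$ to the sum of $tv$ and $x'-B(z,z)/t\in K'$. This sum is extreme exactly when its second term is zero. Automorphisms map pivots to pivots, and \ref{p:orbit} follows.
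\end{proof}

\begin{definition}[Exceptional face]
The \emph{exceptional face} $F$ is the smallest face of $K$ containing all pivots and all isolated extreme vectors. We denote by $\E$ the set of extreme vectors outside $F$, and by $G$ the smallest face containing $\E$. We also put
\[
W=\spn G,\qquad \W_k=\{a\in V^k:\ a_i-a_j\in W\text{ for all }i,j\}.
\]
\end{definition}
Since $F$ is closed, every $v\in\E$ is a limit of elements of $\E$ that are not multiples of $v$. It follows that \emph{$G$ has no half-line factor}. Indeed, the ray of such a factor is isolated in $G$, so $\E$ would lie in the other summand, which is a smaller face.

\section{Linearity near the diagonal}\label{sec:local}
The next theorem contains the analytic part of the work. We prove it after two groups of lemmas.

\begin{theorem}\label{thm:local}
Let $K$ be indecomposable with $F\ne K$, and let $M$ be a mean in $k$ variables on an open convex set $U$. Then there is a weighted arithmetic mean $\Lambda$ such that $M=\Lambda$ on a neighborhood in $\W_k$ of the diagonal $\{\bm x:x\in U\}$.
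\end{theorem}

\subsection{Vector fields that preserve the order}
Let $\Lie$ be the space of smooth maps $u:V\to V$ with $Du(h)\in\g$ for all $h$. It contains the constant fields. It is a Lie algebra under $[u,w]=Dw\,u-Du\,w$, because
\[
D[u,w]=\partial_uDw-\partial_wDu+Dw\,Du-Du\,Dw.
\]
Let $\Quad$ be the space of symmetric bilinear maps $\Gamma:V\times V\to V$ with $\Gamma(x,\cdot)\in\g$ for all $x$. The homogeneous quadratic fields in $\Lie$ are the maps $h\mapsto\Gamma(h,h)$ with $\Gamma\in\Quad$.

By \ref{c:lie} we can fix finitely many complementary pairs $(v_j,\varphi_j)$, with $|v_j|=1$, whose equations $\varphi_j(Av_j)=0$ define $\g$. We set
\[
\varepsilon_j(u)=\varphi_j(\partial_{v_j}u).
\]
A smooth field belongs to $\Lie$ if and only if all the $\varepsilon_j(u)$ vanish.

\begin{lemma}\label{lem:finite}
Suppose that $K$ has no half-line factor.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
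\item For every nonzero linear map $\xi:V\to\C$, the set $\{\varphi_j:\xi(v_j)\ne0\}$ spans $V^*$.
\item For all large $m$ and all multi-indices $|\gamma|=m$, there are $V$-valued homogeneous polynomials $Q_{\gamma j}$ of degree $m-1$ such that every $V$-valued distribution satisfies
\begin{equation}\label{eq:null}
\partial^\gamma u=\sum_jQ_{\gamma j}(\partial)\,\varepsilon_j(u).
\end{equation}
\end{enumerate}
In particular, $\Lie$ is finite-dimensional and is spanned by homogeneous polynomial fields.
\end{lemma}
\begin{proof}
We first show that $\g$ contains no map $Ax=\eta(x)w$ of rank one. If $\eta(w)=0$, then $K$ contains the line $e^{sA}x=x+s\eta(x)w$ for any $x\in K$ with $\eta(x)\neq0$, which is impossible. Otherwise we may assume $\eta(w)=1$, so that $e^{sA}=I-A+e^sA$. Letting $s\to\pm\infty$ shows that the projections $A$ and $I-A$ map $K$ into itself. Then $AK$ is a half-line factor.

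If (i) fails, there is $w\ne0$ with $\varphi_j(w)\xi(v_j)=0$ for all $j$. Hence the maps $x\mapsto\operatorname{Re}\xi(x)\,w$ and $x\mapsto\operatorname{Im}\xi(x)\,w$ lie in $\g$, and one of them has rank one.

For (ii), let $J$ range over the index sets for which $(\varphi_j)_{j\in J}$ is a basis, and let $(b_j)_{j\in J}$ be the dual basis. Put $\pi_J(\xi)=\prod_{j\in J}\xi(v_j)$. Then
\[
\pi_J(\partial)u=\sum_{j\in J}b_j\Bigl(\prod_{i\in J\setminus\{j\}}\partial_{v_i}\Bigr)\varepsilon_j(u).
\]
By (i), the homogeneous polynomials $\pi_J$ have no common complex zero other than $0$. By the Nullstellensatz, every monomial of large degree $m$ is a combination of the $\pi_J$ with homogeneous polynomial coefficients. This gives \eqref{eq:null}.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $\Gamma\in\Quad$ and $L_x=\Gamma(x,\cdot)$. Then $L_x$ is diagonalizable over $\R$ for $x\in K^\circ$. Moreover, $\Gamma$ is a linear combination of pivot forms, and $L_x=0$ for $x\in W$.
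\end{lemma}
\begin{proof}
Put $q(h)=h^2=\Gamma(h,h)$, $h^3=\Gamma(h,h^2)$, and $\tau(h)=\tr L_h$.

\emph{Step 1: two identities.} By \ref{c:char}, $D\chi(x)[\Gamma(h,x)]=-\tau(h)$ on $K^\circ$. Differentiation in $x$ gives
\[
D^2\chi(x)[y,L_xh]=-D\chi(x)[\Gamma(h,y)].
\]
The right-hand side is symmetric in $h$ and $y$. Hence $L_x$ is self-adjoint for the inner product $D^2\chi(x)$, which proves the first assertion. Taking $h=x$, we obtain
\begin{equation}\label{eq:gradient}
D^2\chi(x)[\,\cdot\,,q(x)]=\tau.
\end{equation}
Thus $\tau=0$ implies $\Gamma=0$. Equation \eqref{eq:gradient} also says that the local diffeomorphism $x\mapsto D\chi(x)$ carries $q$ to a constant field. Since this diffeomorphism does not depend on $\Gamma$, any two homogeneous quadratic fields of $\Lie$ commute. We apply this to $q$ and to the field $[L_y,q](h)=2L_h^2y-L_{h^2}y$. Expanding their bracket gives
\begin{equation}\label{eq:cubic-id}
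L_{h^3}+2L_h^3=L_{h^2}L_h+2L_hL_{h^2}.
\end{equation}

\emph{Step 2: $v^2\in\R v$ for every extreme $v$.} The time-one flow of $q$ is a diffeomorphism $\Phi(h)=h+h^2+O(|h|^3)$ near $0$. Since $Dq$ takes values in $\g$, the derivatives of $\Phi$ and $\Phi^{-1}$ lie in $\Aut(K)$. Both maps are therefore monotone on a ball about $0$. For small $s>0$, the map $\Phi^{-1}$ sends the convex set $[0,\Phi(sv)]$ into the segment $[0,sv]$, so this convex set has dimension one. It contains $\Phi(rv)=rv+r^2v^2+O(r^3)$ for $0\le r\le s$, and the claim follows.

\emph{Step 3: construction of a pivot.} Let $\Gamma\ne0$. Then $\tau(v)\ne0$ for some extreme $v$. If $v^2=0$, then \eqref{eq:cubic-id} would give $L_v^3=0$ and $\tau(v)=0$. By Step 2 we may therefore divide $\Gamma$ by a nonzero scalar and assume $v^2=v$. For $L=L_v$, identity \eqref{eq:cubic-id} becomes $L(2L-I)(L-I)=0$. Hence $V=V_1\oplus V_{1/2}\oplus V_0$, where $V_a=\ker(L-aI)$.

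The forms $e^{-sL}\Gamma(e^{sL}\cdot,e^{sL}\cdot)$ belong to $\Quad$ for all $s$, and they are finite sums of exponentials in $s$. The coefficient $\Gamma'$ of $e^s$ thus belongs to $\Quad$. It maps $V_a\times V_b$ into $V_{a+b-1}$, and $\Gamma'(v,\cdot)=L$. The map $x\mapsto\exp(\Gamma'(x,\cdot))v$ sends $V_1$ into $K\cap V_1$, and its derivative at $0$ is the identity. So $K$ contains a neighborhood of $v$ in $V_1$, and extremality gives $V_1=\R v$. With $Z=V_{1/2}$, $V'=V_0$, and $B$ the restriction of $\Gamma'$ to $Z\times Z$, we obtain
\[
\Gamma'(x,x)=\bigl(t^2,tz,B(z,z)\bigr),\qquad x=(t,z,x').
\]

We check \eqref{eq:pivot}. The projections onto $V_1$ and $V_0$ are the limits of $e^{-s}e^{sL}$ and $e^{-sL}$ as $s\to\infty$, so they map $K$ into itself. Consequently $t\ge0$ on $K$, the cone $K'=K\cap V'$ is proper in $V'$, and $(t,0,x')\in K$ exactly when $t\ge0$ and $x'\in K'$. For $\zeta\in Z$, the automorphism $\exp(-2\Gamma'(\zeta,\cdot))$ is given by the last line of \eqref{eq:T} with $\omega=0$. With $\zeta=z/t$ it sends $(t,z,x')$ to $(t,0,x'-B(z,z)/t)$, which proves \eqref{eq:pivot}. With $\zeta=-z$ it sends $v$ to $(1,z,B(z,z))$, so $B(z,z)\in K'$. Thus $v$ is a pivot and $\Gamma'=\Gamma_v$.

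\emph{Step 4: conclusion.} Let $\ker\Gamma=\{x:L_x=0\}$. This space lies in $V_0$, and so it is contained in $\ker(\Gamma-\Gamma_v)$. The latter also contains $v$. By induction on the codimension of the kernel, $\Gamma$ is a linear combination of pivot forms. For each of these forms, \ref{p:orbit} shows that $t=0$ on $\E$. By \ref{p:face} we then have $G\subset K'$ and $\Gamma_v(x,\cdot)=0$ for $x\in W$.
\end{proof}

\begin{lemma}\label{lem:cubic}
If $K$ has no half-line factor, every field in $\Lie$ has degree at most two.
\end{lemma}
\begin{proof}
Let $u\in\Lie$ be nonzero and homogeneous of degree at least three. For homogeneous $w\in\Lie$, the map $\operatorname{ad}u\operatorname{ad}w$ raises degrees and so has trace zero. Hence $u$ lies in the kernel of the Killing form, which is an ideal. Brackets with constant fields are derivatives. This ideal therefore contains a nonzero field $\Gamma(h,h)$, and also the linear fields $L_x=\Gamma(x,\cdot)$.

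For $x\in K^\circ$, the map $L_x$ is diagonalizable over $\R$ by Lemma~\ref{lem:quadratic}. So $\operatorname{ad}L_x$ has real eigenvalues on polynomial fields, and it acts as $-L_x$ on the constant ones. It follows that $0=\tr(\operatorname{ad}L_x)^2\ge\tr L_x^2$. Thus $L_x=0$ on $K^\circ$, which contradicts $\Gamma\ne0$.
\end{proof}

\subsection{Auxiliary estimates}
In this subsection $K$ is any proper cone without half-line factors. We first show that a map with small $\varepsilon_j(u)$ is close to an element of $\Lie$.

\begin{lemma}\label{lem:campanato}
Let $p>0$ be a non-integer. Let $u:\Ball_r\to V$ be locally Lipschitz, with $|u|\le\beta$ and $|\varepsilon_j(u)(h)|\le\beta|h|^p$ almost everywhere for all $j$. Then there is $P\in\Lie$ of degree less than $p+1$ such that
\[
|u(h)-P(h)|\le c\beta|h|^{p+1}\qquad(h\in\Ball_r),
\]
where $c$ does not depend on $u$ or $\beta$.
\end{lemma}
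\begin{proof}
We may assume $\beta=1$. Fix $m>p+1$ for which \eqref{eq:null} holds. Choose a test function $\eta$, supported in a cube about $0$ inside $\Ball_1$, with integral one and with vanishing moments of orders $1,\ldots,m-1$. Put $\eta_s=s^{-\nu}\eta(\cdot/s)$. All moments of $\eta_{1/2}-\eta$ of order less than $m$ vanish, so this function is a sum of $m$-th derivatives of test functions supported in the cube. By \eqref{eq:null} and scaling, for $0<s\le t\le r/2$ and $|\gamma|=m$ we have on $\Ball_t$
\[
|u*\eta_{s/2}-u*\eta_s|\le cs\,t^p,\qquad|\partial^\gamma(u*\eta_t)|\le ct^{p+1-m}.
\]
Sum the first bound over $s=t,t/2,\ldots$, and let $P_t$ be the Taylor polynomial of $u*\eta_t$ at $0$ of degree $m-1$. Then $|u-P_t|\le ct^{p+1}$ on $\Ball_t$.

It follows that the coefficients of degree $i$ of $P_t-P_{t/2}$ are $O(t^{p+1-i})$. Let $t$ run through the numbers $2^{-l}r$. For $i<p+1$, the coefficients of degree $i$ of $P_t$ converge, with error $O(t^{p+1-i})$. For $i>p+1$ they are themselves $O(t^{p+1-i})$, since those of $P_{r/2}$ are bounded. The polynomial $P$ formed by the limits therefore satisfies the stated estimate.

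For a test function $\zeta$, this estimate and the hypothesis give $\int\varepsilon_j(P)(th)\zeta(h)\dd h=O(t^p)$. Since $\varepsilon_j(P)$ is a polynomial of degree less than $p$, it vanishes. Hence $P\in\Lie$.
\end{proof}

We now isolate the inequalities satisfied by a mean when its last argument is perturbed. Let $Y$ be an open ball in a finite-dimensional normed space, and let $v\mapsto\bm v$ be a linear isometry of $V$ into that space. A bounded map $R:Y\times\Ball_r\to V$, measurable in its first variable, is an \emph{increment} if
\begin{equation}\label{eq:increment}
R(y,0)=0,\qquad R(y,h)\preceq R(y,h+v)\preceq R(y+\bm v,h)+v\quad(v\in K),
\end{equation}
each inequality being required whenever its two sides are defined. For a fixed $\alpha\in\R$ and for $\rho\in C_c^\infty(Y)$, we put
\[
\Delta(y,h)=R(y,h)-\alpha h,\qquad\Delta[\rho](h)=\int_Y\Delta(y,h)\rho(y)\dd y,\qquad\rho_z=\rho(\cdot-z),
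\]
and we define $R[\rho]$ likewise. We say that $\Delta$ has \emph{order $p$} if, for every $\rho$, we have $\Delta[\rho_z](h)=O(|h|^p)$ uniformly for $z$ near $0$.

\begin{lemma}\label{lem:bootstrap}
Let $R$ be an increment, and let $\Delta$ have a non-integer order $p>0$. For every $\rho$ there is $P_\rho\in\Lie$ of degree less than $p+1$ such that
\[
\Delta[\rho](h)=P_\rho(h)+O(|h|^{p+1}),
\]
uniformly over small translates of $\rho$. If $p>2$, then $\Delta$ has order $p+1$.
\end{lemma}
\begin{proof}
Every test function is a difference of two nonnegative ones, so we may assume $\rho\ge0$. For $v\in K$ and small $s>0$, \eqref{eq:increment} gives
\[
0\preceq R[\rho](h+sv)-R[\rho](h)\preceq sv\int\rho+R[\rho_{s\bm v}-\rho](h).
\]
The right-hand side is $O(s)$. Since $K$ contains a basis, $R[\rho]$ is locally Lipschitz by \ref{c:faces}. Take $v=v_j$, apply $\varphi_j$, divide by $s$, and let $s\to0$. As $\varphi_j(v_j)=0$ and $\int\partial_{\bm v_j}\rho=0$, the term $\alpha h$ does not contribute, and we obtain
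\begin{equation}\label{eq:key}
0\le\varepsilon_j(\Delta[\rho])(h)\le-\varphi_j\bigl(\Delta[\partial_{\bm v_j}\rho](h)\bigr)\qquad\text{for almost every }h.
\end{equation}
The right-hand side is $O(|h|^p)$, uniformly over small translates of $\rho$. Lemma~\ref{lem:campanato} now gives the expansion. If $p>2$, then $P_\rho=O(|h|^p)$ has degree at most two by Lemma~\ref{lem:cubic}, and so $P_\rho=0$.
\end{proof}

The next lemma is the unique continuation step.

\begin{lemma}\label{lem:continuation}
Let $R$ be an increment, and let $\Delta$ have order $5/2$. There are a ball $Y_0$ concentric with $Y$ and $r_1>0$ such that, for each $|h|\le r_1$, we have $\Delta(\cdot,h)=0$ almost everywhere on $Y_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bootstrap}, $\Delta$ has every order. Let $Y_0$ have radius $r_0<r$, with $3r_0$ less than the radius of $Y$. Fix $\rho\ge0$ supported in $Y_0$, and put $f(z,h)=\Delta[\rho_z](h)$ for $|z|,|h|\le r_0$. By compactness, $f(z,h)=O(|h|^p)$ uniformly in $z$, for every $p$. By \eqref{eq:increment}, for $s$ of either sign,
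\begin{equation}\label{eq:between}
\varphi_j(f(z,h))\ \text{ lies between }\ \varphi_j(f(z,h-sv_j))\ \text{ and }\ \varphi_j(f(z+s\bm v_j,h-sv_j)).
\end{equation}

By Lemma~\ref{lem:finite}(i) and compactness of the unit sphere, there is $\delta\in(0,1)$ with the following property: for each $h\ne0$, the $\varphi_j$ with $|\langle h,v_j\rangle|\ge\delta|h|$ span $V^*$. For these indices take $s=\langle h,v_j\rangle$. Then $|s|\le|h|$ and $|h-sv_j|\le\vartheta|h|$, where $\vartheta=\sqrt{1-\delta^2}$. For $0<t\le r_1=(1-\vartheta)r_0$, define
\[
\omega(t)=\sup\Bigl\{|f(z,h)|:\ |h|\le t,\ |z|\le r_0-\frac{t}{1-\vartheta}\Bigr\}.
\]
If $(z,h)$ is admissible for $\omega(t)$, both comparison points in \eqref{eq:between} are admissible for $\omega(\vartheta t)$. Only finitely many spanning sets occur, so $\omega(t)\le c_0\,\omega(\vartheta t)$ with a constant $c_0$ depending only on the $\varphi_j$.

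Choose $p$ with $c_0\vartheta^p<1$. Then $\omega(r_1)\le c_0^l\,\omega(\vartheta^lr_1)\to0$ as $l\to\infty$. Hence $\Delta[\rho](h)=0$ for $|h|\le r_1$. The radius $r_1$ does not depend on $\rho$, and the lemma follows.
\end{proof}

\subsection{Proof of the local theorem}
The estimates are applied twice. On the cone $K$ they identify the terms of first and second order. On the face $G$, where the second-order term vanishes, they give the unique continuation.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $F\ne K$, we have $W\ne\{0\}$ and $\dim V\ge2$. In particular, $K$ has no half-line factor. It suffices to prove that, for each $x\in U$, we have $M(a)=\sum_i\lambda_ia_i$ near $\bm x$ in $\W_k$, with real weights of sum one. Indeed, by moving one argument in a direction of $G$, we see that the weights are unique and nonnegative. They are thus locally constant in $x$, and hence constant on $U$.

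We use induction on $k$, the case $k=1$ being \ref{m:id}. The map $y\mapsto M(y,y_{k-1})$ is a mean in $k-1$ variables. It therefore equals a weighted arithmetic mean $\Lambda'$ on a ball $Y$ about $\bm x$ in $\W_{k-1}$. Define
\[
R(y,h)=M(y,y_{k-1}+h)-\Lambda'(y),\qquad y\in Y,\quad h\in\Ball_r.
\]
For small $Y$ and $r$, this map is bounded and satisfies \eqref{eq:increment}, by \ref{m:id} and \ref{m:mono}. Moreover,
\begin{equation}\label{eq:base}
R(y,h)\preceq R(y+w,h)+\Lambda'(w)\qquad(w\in\W_{k-1}\cap K^{k-1}).
\end{equation}
The cone $\W_{k-1}\cap K^{k-1}$ has interior points in $\W_{k-1}$, and a real function that is nondecreasing in each coordinate is Lebesgue measurable. So $R(\cdot,h)$ is measurable, and $R$ is an increment. For small $e\in K$, \eqref{eq:increment} also gives, locally uniformly in $y$,
\begin{equation}\label{eq:interval}
-e\preceq h\preceq e\quad\Longrightarrow\quad-e\preceq R(y,h)\preceq e.
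\end{equation}

\emph{First order.} By \eqref{eq:interval}, $R(y,h)=O(|h|)$ locally uniformly in $y$. Lemma~\ref{lem:bootstrap}, with $\alpha=0$ and $p=1/2$, gives linear maps $A_\rho$ such that
\[
R[\rho](h)=A_\rho h+O(|h|^{3/2}).
\]
If $v$ is extreme, then $R(y,sv)\in[0,sv]\subset\R v$ for small $s>0$. Hence $v$ is an eigenvector of $A_\rho$. By \ref{c:sum}, $A_\rho=\alpha(\rho)I$ for a linear functional $\alpha(\cdot)$ on test functions.

Let $w=\bm v$ with $v$ extreme in $K$, or $w=v^{(i)}$ with $v$ extreme in $G$. Then $\Lambda'(w)\in\R v$. Since $v$ is a boundary point of $K$, there is a nonzero $\varphi\in K^*$ with $\varphi(v)=0$. For $\rho\ge0$, \eqref{eq:base} gives $\varphi(R[\partial_w\rho](h))\le0$ for all $h$. Comparing $h$ with $-h$ as $h\to0$, we find $\alpha(\partial_w\rho)=0$. By linearity this holds for all $\rho$.

These directions $w$ span $\W_{k-1}$, and a test function on $Y$ with zero integral is a sum of derivatives of test functions. Hence $\alpha(\rho)=\alpha\int\rho$ for a constant $\alpha$. With this constant, $\Delta=R-\alpha h$ has order $3/2$.

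\emph{Second order.} Lemma~\ref{lem:bootstrap} now gives
\[
\Delta[\rho](h)=\Gamma^\rho(h,h)+O(|h|^{5/2}),\qquad\Gamma^\rho\in\Quad,
\]
uniformly over small translates of $\rho$. By Lemma~\ref{lem:quadratic}, the quadratic term vanishes for $h\in W$.

\emph{Restriction to $G$.} In \eqref{eq:interval}, take $e$ in the relative interior of $G$. After shrinking $Y$ and $r$, this shows that $R(y,h)\in W$ for $h\in W$. Since $K\cap W=G$, the restriction of $R$ to $h\in W$ is an increment for the proper cone $G$ in $W$. This cone has no half-line factor, and the restricted $\Delta$ has order $5/2$. By Lemma~\ref{lem:continuation}, for each small $h\in W$,
\[
M(y,y_{k-1}+h)=\Lambda'(y)+\alpha h\qquad\text{for almost every }y\in Y_0.
\]
The left-hand side is monotone in $y$ and the right-hand side is continuous. Every point of $Y_0$ can be approached from above and from below by points where equality holds, so equality holds on all of $Y_0$. Thus $M(a)=\Lambda'(a_1,\ldots,a_{k-1})+\alpha(a_k-a_{k-1})$ near $\bm x$ in $\W_k$.
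\end{proof}

\subsection{Some remarks}
\paragraph{Spectral bounds do not help.}
If $K$ is indecomposable and $F=\{0\}$, then $\W_k=V^k$. For matrices, Theorem~\ref{thm:local} then applies to $U=\{X\in V:aI\prec X\prec bI\}$. A mean is thus arithmetic on nearby inputs even if it is defined only for very well-conditioned matrices.

\paragraph{Local linearity is not sufficient.}
When $\dim V\ge2$, the mean \eqref{eq:isolated} below is arithmetic near the whole diagonal and is nevertheless nonlinear. The global statement requires a separate argument, in which the isolated rays play their role.

\section{Linearity modulo the exceptional face}\label{sec:global}

\subsection{Squeezing along extreme rays}
\begin{lemma}\label{lem:squeeze}
Let $M$ be a mean of $K$ and let $\Lambda$ be a weighted arithmetic mean. Suppose that $b\preceq a\preceq b+\bm f$ with $f\in K$, and that $M=\Lambda$ at $b$ and at $b+\bm f$. Then $M(a)-\Lambda(a)$ lies in the span of every face containing $f$.
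\end{lemma}
\begin{proof}
Both $M(a)-\Lambda(b)$ and $\Lambda(a)-\Lambda(b)$ belong to $[0,f]$.
\end{proof}

\begin{theorem}\label{thm:indec}
Let $K$ be indecomposable and let $M$ be a mean of $K$. There is a weighted arithmetic mean $\Lambda$ such that $M-\Lambda$ takes its values in $\spn F$.
\end{theorem}
\begin{proof}
We may assume $F\ne K$. Let $\Lambda$ be given by Theorem~\ref{thm:local}, and let $\Omega$ be the interior, relative to $\W_k$, of the set of points of $\W_k$ where $M=\Lambda$. We claim that $a\in\Omega$ whenever
\begin{equation}\label{eq:regular}
a_i=x+(\text{a finite sum of elements of }\E),\qquad i=1,\ldots,k,
\end{equation}
for some $x\in K^\circ$. We argue by induction on the total number of elements of $\E$ in \eqref{eq:regular}, for all $x$ at once. If there is none, the claim is Theorem~\ref{thm:local}.

Suppose that $v\in\E$ occurs in $a_i$. The tuples $a-v^{(i)}$ and $a-v^{(i)}+\bm v$ have the form \eqref{eq:regular} with one term fewer, with base points $x$ and $x+v$. So both lie in $\Omega$. Choose $w\in\E$, not a multiple of $v$, so close to $v$ that $a-w^{(i)}$ and $a-w^{(i)}+\bm w$ also lie in $\Omega$. The four inclusions persist when $a$ is replaced by any nearby $a'\in\W_k$. By Lemma~\ref{lem:squeeze},
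\[
M(a')-\Lambda(a')\in\R v\cap\R w=\{0\}.
\]
Hence $a\in\Omega$, and the claim is proved.

Now let $a\in(K^\circ)^k$ be arbitrary, and choose $x\in K^\circ$ below all the $a_i$. Decomposing $a_i-x$ into extreme vectors, we can write $a_i=b_i+f_i$, where $b$ has the form \eqref{eq:regular} and $f_i\in F$. Put $f=\sum_if_i$. Then $b+\bm f$ also has the form \eqref{eq:regular}, and $b\preceq a\preceq b+\bm f$. Lemma~\ref{lem:squeeze} completes the proof.
\end{proof}

\subsection{Nonlinear means at pivots and isolated rays}
\begin{lemma}\label{lem:examples}
Let $v$ be a pivot or an isolated extreme vector. There is a mean $M$ of $K$ in two variables such that, for $x\in K^\circ$, we have $M(x+sv,x)=x+g(s)v$ with a function $g$ that is not affine on $\{s:x+sv\in K^\circ\}$.
\end{lemma}
\begin{proof}
If $v$ is a pivot, define
\begin{equation}\label{eq:pivotmean}
M(a,b)=\frac{a+b}{2}-\frac{\Gamma_v(a-b,a-b)}{2\,t(a+b)}.
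\end{equation}
Put $w=(a-b)/t(a+b)$, so that $|t(w)|<1$. By \eqref{eq:T}, the partial derivatives of $M$ are $\frac12T_w$ and $\frac12T_{-w}$. They preserve $K$ by \ref{p:aut}, so $M$ is a mean. Here $g(s)=s/2-s^2/(4t(x)+2s)$.

Let $v$ be isolated. Choose a linear functional $\ell$, positive on $K\setminus\{0\}$, with $\ell(v)=1$. Consider the extreme points of the base $K\cap\{\ell=1\}$ other than $v$. Their closure is compact and does not contain $v$. Since $v$ is extreme, it is not in the convex hull of this closure either. By separation, there is a linear functional $\eta$ with $\eta(v)=0$ and $\eta\ge\ell$ on all other extreme rays. In particular $\eta\in K^*$. Define
\begin{equation}\label{eq:isolated}
M(a,b)=\frac{a+b}{2}-\frac12\max\bigl\{0,\ |\ell(a-b)|-\eta(a+b)\bigr\}\,v.
\end{equation}
The maximum vanishes when $a=b$. It does not increase when an extreme vector outside $\R v$ is added to $a$ or $b$, and it increases by at most $s$ when $sv$ is added, $s\ge0$. By \ref{c:faces}, $M$ is a mean. Here $2g(s)=s-\max\{0,|s|-2\eta(x)\}$.
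\end{proof}

\subsection{The theorem for an arbitrary cone}
\begin{theorem}\label{thm:main}
Let $K$ be a proper cone in a finite-dimensional space, and let $F$ be its exceptional face.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every $k$ and every mean $M$ of $K$ in $k$ variables, there is a linear mean $\Lambda$ such that
\[
M(a)-\Lambda(a)\in\spn F\qquad\text{for all }a\in(K^\circ)^k.
\]
On each indecomposable summand of $K$, the map $\Lambda$ is a weighted arithmetic mean.
\item If a face $\widetilde F$ has the property in \textup{(a)} for some $k\ge2$, then $F\subset\widetilde F$.
\end{enumerate}
In particular, for each $k\ge2$, all means of $K$ in $k$ variables are linear if and only if $K$ has neither a pivot nor an isolated extreme vector.
\end{theorem}
\begin{proof}
(a) Write $K=K_1\oplus K_2$ with $K_1$ indecomposable, and let $\Pi$ be the projection onto $\spn K_1$. Pivots and isolated vectors of $K_1$ keep these properties in $K$, so the exceptional face $F_1$ of $K_1$ lies in $F$. For $y\in K_2^\circ$, the map $M_y(a)=\Pi M(a+\bm y)$ is a mean of $K_1$. By Theorem~\ref{thm:indec}, it agrees with a weighted arithmetic mean $\Lambda_y$ modulo $\spn F_1$.

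If $y\preceq y'$, then $M_y\preceq M_{y'}$. Hence $\Lambda_{y'}-\Lambda_y$ maps $(K_1^\circ)^k$ into $K_1+\spn F_1$. This linear map vanishes on the diagonal, so its whole range lies in that set. Because $F_1$ is a face, the largest subspace of $K_1+\spn F_1$ is $\spn F_1$. Any two points of $K_2^\circ$ have a common upper bound, so all the $\Lambda_y$ agree with a single $\Lambda_1$ modulo $\spn F_1$.

For general inputs $a_i+y_i$, choose $y,y'\in K_2^\circ$ with $y\preceq y_i\preceq y'$. Then
\[
M_y(a)\preceq\Pi M(a_1+y_1,\ldots,a_k+y_k)\preceq M_{y'}(a),
\]
and the outer terms differ by an element of $F_1$. The middle term therefore equals $\Lambda_1(a)$ modulo $\spn F_1$. Summing over the indecomposable summands proves (a).

(b) Let $v$ be a pivot or an isolated extreme vector. Regard the mean of Lemma~\ref{lem:examples} as a mean in $k$ variables that ignores the last $k-2$. If it is linear modulo $\spn\widetilde F$, then $s\mapsto g(s)v$ is affine modulo $\spn\widetilde F$. This forces $v\in K\cap\spn\widetilde F=\widetilde F$.
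\end{proof}

The means \eqref{eq:pivotmean} and \eqref{eq:isolated} are continuous, symmetric, concave and homogeneous of degree one. For $k=2$, adding these four axioms to \ref{m:id}--\ref{m:mono} would therefore not change the theorem.

\section{Toeplitz matrices, sparse matrices and GLT symbols}\label{sec:matrices}
Let $V$ be a real linear space of Hermitian matrices containing $I$, and let $K$ be its cone of positive semidefinite elements. Then $K^\circ$ consists of the HPD matrices of $V$, and $\preceq$ is the L\"owner order. We call a mean of $K$ a \emph{mean preserving $V$}. The following lemma is used to find the pivots.

\begin{lemma}\label{lem:pair}
Let $\Gamma\in\Quad$, and let $z,w$ be linearly independent vectors with $zz^*,ww^*\in V$. Then $\Gamma(zz^*,ww^*)=\mu zw^*+\bar\mu wz^*$ for some $\mu\in\C$.
\end{lemma}
\begin{proof}
Put $X=\Gamma(zz^*,ww^*)$. If $y\perp z$, the functional $A\mapsto y^*Ay$ is complementary to $zz^*$, so $y^*Xy=0$ by \ref{c:lie}. The same holds if $y\perp w$. After a congruence we may take $z=e_1$ and $w=e_2$. Then $X$ vanishes outside its first row and column, and also outside its second row and column. Only the entries $(1,2)$ and $(2,1)$ remain.
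\end{proof}

\paragraph{Toeplitz structures.}
For $\bm n\in\N^d$, let $N(\bm n)=n_1\cdots n_d$. A $d$-level $s$-block Toeplitz matrix has the form $[A_{\bm i-\bm j}]_{\bm i,\bm j=\bm1}^{\bm n}$, with blocks of order $s$.

\begin{theorem}\label{thm:toeplitz}
Let $V$ be one of the following spaces:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item the complex Hermitian $d$-level $s$-block Toeplitz matrices, with $N(\bm n)\ge2$ and $sN(\bm n)\ge3$;
\item the real symmetric Toeplitz matrices of order $n\ge3$.
\end{enumerate}
Then every mean preserving $V$, in any number of variables, is a weighted arithmetic mean.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:indec}, it suffices to show that $K$ is indecomposable and $F=\{0\}$.

(i) Let $e(\theta)=(e^{\mathrm i\bm j\cdot\theta})_{\bm j=\bm1}^{\bm n}$ for $\theta\in\R^d$. The matrices $zz^*$ with $z=e(\theta)\otimes x$, $x\in\C^s\setminus\{0\}$, form a connected set of extreme vectors that spans $V$. So $K$ is indecomposable.

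Let $\Gamma\in\Quad$, $z=e(\theta)\otimes x$ and $w=e(\theta')\otimes y$. For a dense set of choices, the numbers $\omega_{\bm j}=e^{\mathrm i\bm j\cdot(\theta-\theta')}$ are distinct and, if $s\ge2$, the vectors $x,y$ are independent. By Lemma~\ref{lem:pair}, the diagonal blocks of $\Gamma(zz^*,ww^*)$ are then
\[
\mu\omega_{\bm j}\,xy^*+\overline{\mu\omega_{\bm j}}\,yx^*,
\]
and they must all be equal. If $s\ge2$, the matrices $xy^*$ and $yx^*$ are independent, and $N(\bm n)\ge2$ gives $\mu=0$. If $s=1$, the numbers $\operatorname{Re}(\mu x\bar y\,\omega_{\bm j})$ are equal. Three distinct points of a circle are not collinear, so again $\mu=0$. By continuity $\Gamma=0$, and by \ref{p:aut} there is no pivot.

Conjugation by the unitary matrices $\operatorname{diag}(e(\theta))\otimes I_s$ is a connected group of automorphisms that preserves the trace. It therefore fixes every isolated extreme vector, which must then have the form $I\otimes X$. But $I\otimes X$ is the average of the matrices $e(\theta)e(\theta)^*\otimes X\in K$, and these are not multiples of it. So no extreme vector is isolated.

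(ii) By Carath\'eodory's theorem on trigonometric moments, $K$ is generated by the matrices $C(\theta)=[\cos((i-j)\theta)]_{i,j=1}^n$, $0\le\theta\le\pi$. For $n\ge3$, the quantity $(\cos\theta-\cos\theta_0)^2$ is a linear function of $C(\theta)$, so each $C(\theta_0)$ is extreme. The extreme rays thus form a compact arc. Hence $K$ is indecomposable and has no isolated ray.

By \ref{p:orbit}, a pivot with $Z=\{0\}$ would be isolated. Suppose that a pivot has $0\ne z\in Z$. By \ref{p:face} and \ref{p:orbit}, the rays through $(\alpha^2,\alpha\beta z,\beta^2B(z,z))$, with $(\alpha,\beta)\in\R^2\setminus\{0\}$, form a simple closed curve in the closure of the set of extreme rays. An arc contains no such curve.
\end{proof}

The size restrictions are sharp. In all excluded cases $V$ is closed under inversion, so the harmonic mean preserves it.

\paragraph{Sparsity patterns.}
A graph on $\{1,\ldots,n\}$ defines the space of matrices whose off-diagonal entries vanish outside its edges. A vertex is \emph{simplicial} if its neighbors are pairwise adjacent. These are the vertices that Gaussian elimination can remove without fill-in \cite{Rose}. Let $S$ be the set of the simplicial vertices and their neighbors.

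\begin{theorem}\label{thm:sparse}
Let $V$ be the space of complex Hermitian, or of real symmetric, matrices defined by a connected graph with at least two vertices. For every mean $M$ preserving $V$ there is a weighted arithmetic mean $\Lambda$ such that
\[
M(A_1,\ldots,A_k)_{ij}=\Lambda(A_1,\ldots,A_k)_{ij}\qquad\text{for all }(i,j)\notin S\times S.
\]
A nonlinear mean preserving $V$ exists if and only if the graph has a simplicial vertex.
\end{theorem}
\begin{proof}
The matrices $zz^*$, with $z\ne0$ supported on the endpoints of an edge, form a connected set of extreme vectors that spans $V$. So $K$ is indecomposable. By Theorem~\ref{thm:main}, it remains to show that all elements of $F$ are supported in $S\times S$, and that $F\ne\{0\}$ if $S\ne\emptyset$.

An isolated extreme ray is fixed by all congruences with positive diagonal matrices, so it is generated by some $e_ie_i^*$. However, $e_ie_i^*$ is the limit of $(e_i+\epsilon e_j)(e_i+\epsilon e_j)^*$ as $\epsilon\to0$, where $j$ is a neighbor of $i$. Thus no ray is isolated.

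Let $v$ be a pivot, and suppose that $i$ has two non-adjacent neighbors $j,l$. Apply Lemma~\ref{lem:pair} to $\Gamma_v$, with $z=e_i+\epsilon e_j$ and $w=e_i+\epsilon e_l$. The $(j,l)$ entry of the resulting matrix is $\mu\epsilon^2$, so $\mu=0$. Letting $\epsilon\to0$ gives $\Gamma_v(e_ie_i^*,e_ie_i^*)=0$. Hence $t(e_ie_i^*)=0$ for every vertex $i$ that is not simplicial.

Now let $z$ be supported on an edge. If neither endpoint is simplicial, then $t(zz^*)=0$ because $t\in K^*$, and $\Gamma_v(zz^*,\cdot)=0$ by \ref{p:face}. Otherwise both endpoints lie in $S$. By Lemma~\ref{lem:pair} and continuity, all values of $\Gamma_v$ are supported in $S\times S$. This applies in particular to $v=\Gamma_v(v,v)$. The elements of $K$ supported in $S\times S$ form a face, which therefore contains $F$.

Conversely, let $i$ be simplicial, and let $z$ be the off-diagonal part of the $i$-th column of a matrix in $V$. Then $zz^*\in V$, and the Schur complement test shows that $e_ie_i^*$ is a pivot.
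\end{proof}

For $i=1$, the mean \eqref{eq:pivotmean} is \eqref{eq:corner}. The five-point pattern on a grid with at least two points in each direction has no simplicial vertex, so all its means are weighted arithmetic means.

\paragraph{Band GLT sequences.}
Fix $d,s,k$ and integer bandwidths $b_1,\ldots,b_d\ge1$. Let $V_{\bm n}$ be the space of Hermitian $d$-level $s$-block matrices whose $(\bm i,\bm j)$ block vanishes unless $|i_r-j_r|\le b_r$ for all $r$. We use two facts from \cite[Section 5]{BGS}: GLT sequences form a linear space on which the symbol is linear, and a sequence whose ranks are $o(N(\bm n))$ is GLT with symbol zero.

\begin{corollary}\label{cor:glt}
For each $\bm n$, let $M_{\bm n}$ be a mean preserving $V_{\bm n}$ that is invariant under permutations of its $k$ arguments. Let $A_{\bm n}^{(i)}\in V_{\bm n}$ be HPD. If $n_r\ge b_r+2$ for all $r$, then
\[
\operatorname{rank}\Bigl(M_{\bm n}(A_{\bm n}^{(1)},\ldots,A_{\bm n}^{(k)})-\frac1k\sum_{i=1}^kA_{\bm n}^{(i)}\Bigr)\le s\prod_{r=1}^d(2b_r+2).
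\]
Consequently, if $\{A_{\bm n}^{(i)}\}_{\bm n}\sim_{\mathrm{GLT}}\kappa_i$ for all $i$, then
\[
\{M_{\bm n}(A_{\bm n}^{(1)},\ldots,A_{\bm n}^{(k)})\}_{\bm n}\sim_{\mathrm{GLT}}\frac1k\sum_{i=1}^k\kappa_i.
\]
\end{corollary}
\begin{proof}
The graph of $V_{\bm n}$ is connected. When $n_r\ge b_r+2$, a vertex is simplicial exactly when its grid index satisfies $j_r\in\{1,n_r\}$ for every $r$. So $S$ has at most $s\prod_r(2b_r+2)$ elements. Apply Theorem~\ref{thm:sparse}, and average over the permutations of the arguments to make the weights equal.
\end{proof}

If the $\kappa_i$ are positive definite almost everywhere, this symbol differs from the one in \eqref{eq:source} wherever the $\kappa_i$ are not all equal. This follows from the determinant identity for $\Karcher$ and the strict concavity of $\log\det$.

\section{Conclusions}\label{sec:end}
For every proper cone in finite dimension, we have found the smallest face modulo whose span all monotone idempotent means are linear. It is generated by the pivots and the isolated extreme rays. For the Toeplitz spaces of Theorem~\ref{thm:toeplitz} it is zero, and for fixed positive bandwidths it involves a bounded number of rows. For these structures, the asymptotic preservation expressed by \eqref{eq:source} cannot be made exact by a different monotone mean. The following questions remain open.
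\begin{itemize}
\item Describe the nonlinear part of a mean inside $\spn F$, starting with the corner blocks of band matrices.
\item Find a stable form of Theorem~\ref{thm:main} for maps that are monotone up to a small error, with explicit dependence on the matrix size.
\item Allow the output of a mean to have a wider band than its inputs, and determine how closely the Karcher symbol can be approached with a given amount of fill-in.
\item Compute the exceptional face for banded Toeplitz and Toeplitz-plus-Hankel matrices.
\end{itemize}

\end{document}
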